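# Generalization Gain from Soft Modes in Noisy Over-realizable On-line Learning at Small Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student network that is wider than its noisy teacher can generalize better than a student of matching size. We ask whether it still does so when both learn at the same speed. We consider error-function soft committee machines with $N$ Gaussian inputs, $M$ orthonormal teacher vectors, and $Z\ge2$ student nodes started close to each of them. The learning rate tends to zero at fixed $N$ before the long-time average is taken. To leading order the extra nodes then bring no advantage. At the next order we prove that the relative gain, in units of the noise temperature, is $\frac23n_s+O(N)$ at fixed $M$, where $n_s$ counts the soft degrees of freedom per teacher node. The gain is positive for every $Z\ge 2$ once $N$ is large enough in terms of $M$. For a single teacher node it is positive exactly when $N\ge2$, and the formula has relative error $O(1/N)$.

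---

Neural networks trained by stochastic gradient descent often profit from having more hidden units than the task requires. The student-teacher scenario of statistical mechanics [1] makes this effect accessible to calculation, in particular for on-line learning in soft committee machines [2]. For a noisy teacher and two trained layers, Goldt *et al.* [3] obtained an asymptotic error inversely proportional to the number $K$ of student nodes. They interpreted it as an average over nodes that imitate the same teacher node.

Richert, Worschech, and Rosenow [4] found numerical evidence for the same $1/K$ law with a fixed, suitably normalized second layer. Without noise, they showed that the differences between nodes imitating the same teacher node are soft modes, which slow down convergence. Their normalization also divides the step size of each node by $K$, and a smaller step reduces the noise in any network. This raises the question of whether the extra nodes contribute anything that slower learning would not.

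Existing results do not decide this question. The stationary error has been computed to first order in the noise variance [3] or in the learning rate [5], whereas the soft modes turn out to enter at second order. The theory of label noise as an implicit regularizer [6,7] treats manifolds of minima with nondegenerate transverse Hessian, but the present minimum is isolated and quartic. The scaling limits at flat minima in Ref. [8] are driven by additive noise, but here the noise on the soft modes vanishes at the minimum. Noise of this kind can make redundant nodes merge [9–11], which would leave no advantage at all.

Here we derive the limiting dynamics of the soft modes from the discrete algorithm, near the state of perfect learning. For large $N$ the nodes do not merge. They form a cloud around each teacher vector, and this cloud lowers the generalization error.

We use the model of Ref. [4] with $K=ZM$. The inputs $\xi\in\mathbb R^N$ are standard normal, the teacher vectors $B_1,\dots,B_M$ are orthonormal, and $g(x)=\operatorname{erf}(x/\sqrt2)$. The student and teacher outputs are

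$$\sigma=\frac{\sqrt M}{K}\sum_{k=1}^K g(J_k\cdot\xi),\qquad \zeta=\frac1{\sqrt M}\sum_{m=1}^M g(B_m\cdot\xi).$$

Each label carries independent noise $\gamma\sim\mathcal N(0,\sigma_\gamma^2)$ with fixed $\sigma_\gamma>0$. We set $e=\sqrt M(\sigma-\zeta)$ and $\nu=\sqrt M\gamma$. A gradient step with learning rate $\eta$ on a fresh example is

$$J_k\to J_k+h(\nu-e)\,g'(J_k\cdot\xi)\,\xi,\qquad h=\frac{\eta}{NK}.\tag{1}$$

The generalization error is $\epsilon_g=\langle e^2\rangle/(2M)$, where $\langle\cdot\rangle$ averages over $\xi$. We call $\tau=hM\sigma_\gamma^2$ the noise temperature.

We divide the student vectors into $M$ groups $J_{m1},\dots,J_{mZ}$. If the members of every group coincide, they move exactly like a realizable student ($Z=1$) with learning rate $\eta/Z$. We therefore compare different $Z$ at equal $h$.

Initially, the vectors $(J_{mi}-B_m)/\sqrt\tau$ are independent centered Gaussians whose covariance is a fixed positive multiple of the identity. Let $\epsilon_Z$ be the expected generalization error, averaged over the first $p=\lfloor t/(h\tau)\rfloor$ steps. The *gain* $G$ denotes any limit point of

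$$\frac1\tau\Big(1-\frac{\epsilon_Z}{\epsilon_1}\Big)$$

as first $h\to0$ and then $t\to\infty$. Finally, let

$$r=\min(Z-1,N),\qquad n_s=Nr-\tfrac12r(r-1).$$

The covariance matrix of $Z$ generic vectors has rank $r$, and $n_s$ is the dimension of the set of such matrices.

**Theorem 1.** *Let $N\ge M$ and $Z\ge2$. In (b) and (d), the implied constants depend only on $M$.*

*(a) As $h\to0$ at fixed $t>0$, both $\epsilon_Z$ and $\epsilon_1$ equal $\tau(N-\frac23)/(2\sqrt3\pi)+O(\tau^2)$.*

*(b) $G=\frac23n_s+O(N)$.*

*(c) There is $N_0(M)$ such that $G\ge n_s/7$ for all $N\ge N_0(M)$ and all $Z\ge2$.*

*(d) For $M=1$, one has $G=0$ if $N=1$ and $G>0$ if $N\ge2$. Moreover, $G=\frac23n_s\,[1+O(1/N)]$.*

Since $\tau=\eta\sigma_\gamma^2/(NZ)$, part (a) gives the $1/K$ law of Ref. [4] and identifies it as a step size effect. Parts (b)–(d) describe what the extra nodes add.

To describe the soft modes, let $B_m+w_m$ be the mean of group $m$. Let $D_m$ be the matrix with columns $(J_{mi}-B_m-w_m)/\sqrt Z$, and let $C_m=D_mD_m^T$. The columns sum to zero, so an orthonormal change of basis makes $D_m$ an unconstrained $N\times(Z-1)$ matrix. In the Euclidean coordinates $x=(w,D)$, Eq. (1) reads

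$$x\to x'=x+h(\nu-e)\nabla e .$$

With $y_m=B_m\cdot\xi$, define

$$\phi=\big(g'(y_m)\xi\big)_{m\le M},\qquad F=\langle\phi\phi^T\rangle,\qquad H_m=g''(y_m)\xi\xi^T,$$

and $H=\operatorname{diag}(H_1,\dots,H_M)$. We decompose $H_m=\Gamma_m(\phi)+S_m$, where $\Gamma_m$ is a fixed linear map and the entries of $S_m$ are orthogonal to all components of $\phi$ under $\langle\cdot\rangle$.

We write $X:X'=\operatorname{tr}XX'$, with a sum over $m$ for tuples of matrices. Matrix norms $|\cdot|$ are Frobenius norms. Set

$$A_m(C)=\langle S_m\,(S:C)\rangle,\quad \mathcal A(C)=\langle(S:C)^2\rangle,\quad R_m=\langle S_m^2\rangle,\quad Y_m=A_m(I,\dots,I).$$

The functions $e^{-y_m^2/2}$ are linearly independent over the polynomials. In $\phi$ they multiply linear forms, and in $H_m$ cubic forms. Hence $F$ and $\mathcal A$ are positive definite.

We also need the label-noise regularizer [6] of one node, $\Psi(J)=\frac14\langle g'(J\cdot\xi)^2|\xi|^2\rangle$. With $\nabla\Psi=(\nabla\Psi(B_l))_{l\le M}$, define

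$$\Omega_m=\nabla^2\Psi(B_m)-\Gamma_m(\nabla\Psi),\qquad b_m=\tfrac12R_m-\tfrac14Y_m-\Omega_m .$$

**Theorem 2.** *Fix $N,M,Z$ and the initialization above. As $h\to0$, the process $D/\sqrt\tau$, with time advancing by $h\tau$ per step, converges in law to the solution of the Itô equation*

$$dD_m=dW_m\,D_m+\big[b_m-\tfrac12A_m(C)\big]D_m\,dt .\tag{2}$$

*Here the Brownian motion $W$ has covariance $\langle S\otimes S\rangle$ per unit time. For $t\ge1$, every limit point of $M(\epsilon_Z-\epsilon_1)/\tau^2$ equals*

$$\frac1t\int_0^t\mathbb E\Big[\tfrac18\mathcal A(C)+\tfrac14(2\Omega-R):C\Big]dt'+O(1/t).\tag{3}$$

Since $\mathcal A$ is positive definite, Itô's formula for $|D|^{2j}$ shows that (2) has a unique global solution, with every moment bounded uniformly in time.

We prove Theorem 2 by the method of perturbed test functions [12]. The symbol $O_j$ denotes a term bounded near $x=0$ by a constant times $(|x|+\sqrt\tau)^j$. Before averaging, the constant may be a polynomial in $|\xi|$ and $|\nu|$. Taylor expansion yields remainders of this form, because all derivatives of $g$ are bounded. Positive constants are denoted by $\kappa,\kappa'$.

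Put $v=F^{-1}\langle\phi e\rangle$. Then $v=w+O_2$, so $(v,D)$ are local coordinates, and

$$e=\phi\cdot v+e_\perp,\qquad\langle\phi e_\perp\rangle=0,\qquad e_\perp=\tfrac12\sum_mS_m:(v_mv_m^T+C_m)+O_3 .\tag{4}$$

A function that is invariant under permutations within the groups has no Taylor terms linear in $D$. The direction in which one step moves $v$ therefore has the expansion

$$\psi:=(\nabla v)\nabla e=\phi+\psi_1(v)+\psi_2(D)+(\text{quadratic in }v)+O_3 .$$

Here $\psi_2$ is quadratic, $\psi_1(v)=Hv+v''(v,\phi)$, and $v''$ is the second $w$-derivative of $v$ at $x=0$.

Let $\mathcal LV=h^{-1}\mathbb E[V(x')-V(x)]$. We give $v$ and $D$ weight one, and $\tau$ weight two. If $V$ is a homogeneous polynomial of weight $j$, then

$$\mathcal LV=\mathcal L_0V+O_{j+1},\qquad \mathcal L_0=-Fv\cdot\nabla_v+\tfrac\tau2F:\nabla_v^2 .$$

Terms of third and higher order in the step contribute only $O_{j+2}$.

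The Ornstein–Uhlenbeck operator $\mathcal L_0$ has the invariant law $v\sim\mathcal N(0,\tau I/2)$. We write $[P]$ for the average over this law at fixed $D$. By Hermite expansion in an eigenbasis of $F$, for each homogeneous polynomial $P$ the equation $\mathcal L_0V=[P]-P$ has a polynomial solution of the same weight.

The slow variable is $\tilde D_m=(I-\Gamma_m(v))D_m$. With $T_m=g'''(y_m)\xi^{\otimes3}$, the product rule gives

$$\nabla\tilde D_m\nabla e=S_mD_m+\big\{T_mv_m-\Gamma_m(v)H_m-\Gamma_m(\psi_1(v))\big\}D_m+(\text{quadratic in }D)+O_3,$$

$$\nabla^2\tilde D_m(\nabla e,\nabla e)=-\big\{2\Gamma_m(\phi)H_m+\Gamma_m(v''(\phi,\phi))\big\}D_m+O_2 .$$

To obtain $\mathcal L\tilde D_m$ up to $O_4$, we multiply the first line by $-e$ and the second by $\tau/2$, add, and average over $\xi$. The term of weight two vanishes, because $S_m$ is orthogonal to $\phi$. Thus $\mathcal L\tilde D_m=P_m+O_4$, where $P_m$ has weight three. Its only part without a factor $v$ or $\tau$ is $-\frac12A_m(C)D_m$.

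In the average over $v$, the terms with $v''$ cancel, and

$$[P_m]=-\Big\{\tfrac12A_m(C)+\tfrac\tau4Y_m+\tfrac\tau2\big\langle T_m\phi_m+\Gamma_m(\phi)H_m-\Gamma_m(H\phi)\big\rangle\Big\}D_m .$$

We have $\langle\Gamma_m(\phi)H_m\rangle=\langle H_m^2\rangle-R_m$, $\nabla\Psi=\frac12\langle H\phi\rangle$, and $\nabla^2\Psi(B_m)=\frac12\langle H_m^2+T_m\phi_m\rangle$. Therefore

$$[P_m]=\big\{\tau b_m-\tfrac12A_m(C)\big\}D_m.\tag{5}$$

To control the remainders, we stop the chain when $|x|$ first exceeds $\tau^{4/9}$. For each integer $j\ge1$, the positivity of $\mathcal A$ and $F$ and Young's inequality give

$$\mathcal L|\tilde D|^{2j}\le-\kappa|D|^{2j+2}+\kappa'\big(|v|^{2j+2}+\tau^{j+1}\big)+O_{2j+3},$$

$$\mathcal L|v|^{2j+2}\le-\kappa|v|^{2j+2}+\kappa'\tau^{j+1}+O_{2j+3}.$$

Choose a large constant $\lambda$ and put $V_j=|\tilde D|^{2j}+\lambda|v|^{2j+2}$. For small $\tau$ we have $\mathcal LV_j\le O(\tau^{j+1})$ before stopping. The stopped chain thus obeys $\mathbb EV_j=O((1+t)\tau^j)$ up to step $p$.

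By Gaussian tail bounds, except on an event of probability smaller than any power of $\tau$, the chain starts inside the stopping radius and all $p$ steps are shorter than $\sqrt\tau$. In that case stopping requires $V_j\ge\kappa\tau^{8(j+1)/9}$, which has probability $O(\tau^{(j-8)/9})$. As $j$ is arbitrary, stopping is negligible in all expectations below.

Before stopping we have $O_3=o(\tau)$, $O_4=o(\tau^{3/2})$, and $O_5=o(\tau^2)$. In particular $\mathcal L|v|^2\le-\kappa|v|^2+\kappa'\tau$. Hence $\mathbb E|v|^2=O(\tau)$ as $h\to0$, with a constant independent of $t$.

Now choose $\Delta_m$ of weight three with $\mathcal L_0\Delta_m=[P_m]-P_m$, and set

$$X=(\tilde D+\Delta)/\sqrt\tau=D/\sqrt\tau+o(1).$$

The increments of $X_m$ are $h\{\nu S_mX_m+o(1)\}$. Together with (5), this shows that their conditional mean and covariance, divided by $h\tau$, converge to the coefficients of (2), uniformly for bounded $X$. Their fourth moments are $O(h^4)=o(h\tau)$ there, and the initial laws converge. For a well-posed limit equation, these conditions imply convergence in law [13]. The bound on $V_j$ gives convergence of the moments as well.

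It remains to compute the error $L=M\epsilon_g$. From (4),

$$L+\tfrac14\mathcal L|v|^2=\tfrac12\langle e_\perp^2\rangle-\tfrac12\langle e(\psi-\phi)\rangle\cdot v+\tfrac14\big\langle(\tau+he^2)\big(|\psi|^2+v\cdot\nabla^2v(\nabla e,\nabla e)\big)\big\rangle+O_5 .$$

The part of weight two is $\frac\tau4\operatorname{tr}F$. The part of weight three is odd in $v$ and free of $D$, so we remove it by adding $\mathcal LU_3$ for a polynomial $U_3(v,\tau)$. This creates no $D$-dependent term of weight four, since $\mathcal Lv$ is free of $D$ through weight two and $\psi$ is free of $D$ through weight one.

Adding a further term $\mathcal LU_4$ replaces the part of weight four by its average over $v$. The three terms on the right then make the $D$-dependent contributions

$$\tfrac18\mathcal A+\tfrac\tau8Y:C,\qquad-\tfrac\tau8Y:C-\tfrac\tau4\langle\phi\cdot\psi_2\rangle,\qquad\tfrac\tau2\langle\phi\cdot\psi_2\rangle .$$

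To evaluate $\langle\phi\cdot\psi_2\rangle$, note that orthogonality gives

$$\langle\phi\cdot\psi\rangle=\langle|\nabla e|^2\rangle-\langle|\nabla e_\perp|^2\rangle=\frac4Z\sum_k\Psi(J_k)-\langle|\nabla e_\perp|^2\rangle .$$

At $v=0$ we have $w=-\frac12F^{-1}\langle\phi\sum_mH_m:C_m\rangle+O_3$. The terms quadratic in $D$ therefore give $\langle\phi\cdot\psi_2\rangle=(2\Omega-R):C$. With $U=\frac14|v|^2+U_3+U_4$, we arrive at

$$L+\mathcal LU=\tfrac\tau4\operatorname{tr}F+k_0\tau^2+\tfrac18\mathcal A(C)+\tfrac\tau4(2\Omega-R):C+o(\tau^2).\tag{6}$$

The constant $k_0$ is determined at $D=0$ and is thus the same for all $Z$. Averaged over $p$ steps, $\mathbb E\mathcal LU$ telescopes to $O(\tau)/(hp)=O(\tau^2/t)$. This completes the proof of Theorem 2.

We now turn to Theorem 1. From here on, $D$ and $C$ refer to the solution of (2), and implied constants depend only on $M$. A bar denotes $\lim t^{-1}\int_0^t\mathbb E(\cdot)\,dt'$, taken along a subsequence of the times defining $G$ on which the averages used below converge.

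The drift of a polynomial has average zero. For $\sum_m\operatorname{tr}C_m$, together with (3) and (6), this gives

$$\overline{\mathcal A}=(2b+R):\overline C,\qquad G=\frac{(\frac14Y-\Omega):\overline C}{\operatorname{tr}F}.\tag{7}$$

In particular, a positive gain implies that the groups do not all collapse.

To find the coefficients, let $c=\langle g'(y_1)^2\rangle=2/(\pi\sqrt3)$. Gaussian integration yields

$$\Psi(J)=\frac1{2\pi}\Big\{(1+2|J|^2)^{-3/2}+(N-1)(1+2|J|^2)^{-1/2}\Big\}.$$

Thus $\operatorname{tr}F=4M\Psi(B_1)=Mc(N-\frac23)$, and (6) proves part (a). The radial derivatives at $|J|=1$ are $\Psi'=-cN/6$ and $\Psi''=c(N/6+2/9)$.

Write $\xi=(y,z)$, where $z\in\mathbb R^{N-M}$ is orthogonal to the teacher vectors. Since $g''(y_m)=-B_m\cdot\phi_m$, we have

$$\Gamma_m^{zz}(u)=-(B_m\cdot u_m)I,\qquad S_m^{zz}=g''(y_m)(zz^T-I).$$

The block $S_m^{yy}$ is a function of $y$, and $S_m^{yz}$ is a function of $y$ times $z^T$. Neither function depends on $N$. The three blocks are mutually orthogonal, since their Hermite degrees in $z$ differ. Also $\langle g''(y_m)g''(y_l)\rangle=c\delta_{ml}/3$. Consequently

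$$\mathcal A=\mathcal A_0(C^{yy})+\mathcal A_1(C^{yz})+\tfrac{2c}3\sum_m|C_m^{zz}|^2 .$$

Here $\mathcal A_0$ is a fixed positive definite form, and $\mathcal A_1$ is a sum of $N-M$ copies of another. Their eigenvalues are therefore bounded above and away from zero, uniformly in $N$.

The matrices $R_m$, $Y_m$, and $\Omega_m$ are block diagonal. Their $yy$ blocks are $O(N)$, $O(1)$, and $O(N)$, respectively, and

$$R_m^{zz}=\big(\tfrac{cN}3+O(1)\big)I,\qquad Y_m^{zz}=\tfrac{2c}3I,\qquad\Omega_m^{zz}=-\tfrac{cN}3I .\tag{8}$$

We first bound the components in the teacher subspace. Since $(\operatorname{tr}C_m)^2\le N|C_m|^2$, the first identity in (7) gives $\operatorname{tr}\overline C_m=O(N^2)$. Put

$$\chi^2=\sum_m\big(|C_m^{yy}|^2+|C_m^{yz}|^2\big).$$

The drift of $\sum_m\operatorname{tr}C_m^{yy}$ is $O(N\chi+\sum_m\operatorname{tr}C_m)-\mathcal A_0-\frac12\mathcal A_1$. Hence $\overline{\chi^2}\le O(N)\overline\chi+O(N^2)$, and so

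$$\overline\chi=O(N),\qquad G=\frac{2N+1}{6N-4}\,\frac1M\sum_m\operatorname{tr}\overline C_m+O(N).\tag{9}$$

The size of the cloud follows from the growth rate of its volume, as in the calculation of Lyapunov spectra [14]. To second order in a symmetric matrix $X$, replacing $C_m$ by $(I+X)C_m(I+X)$ changes $\log\det(I+C_m)$ by

$$2\operatorname{tr}\Pi X+\operatorname{tr}\Pi X^2-2\operatorname{tr}(\Pi X\Pi X),\qquad\Pi=C_m(I+C_m)^{-1}.$$

The same formula holds for $\log\det{}'C_m$, the sum of the logarithms of the nonzero eigenvalues, if $\Pi$ is the projector onto the range of $C_m$. The rank stays equal to $r$, because (2) multiplies $D_m(0)$ by an invertible matrix.

In both cases $0\le\Pi\le I$ and $\rho=\operatorname{tr}\Pi\le r$, and the drift is

$$(2b_m+R_m):\Pi-2\langle\operatorname{tr}\Pi S_m\Pi S_m\rangle-A_m:\Pi .\tag{10}$$

We estimate its three terms using $|\Pi^{yy}|,|\Pi^{yz}|\le\sqrt M$:

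$$\begin{aligned}(2b_m+R_m):\Pi&=\tfrac{4c}3N\rho+O(N),\\ \langle\operatorname{tr}\Pi S_m\Pi S_m\rangle&=\tfrac c3\big\{(\operatorname{tr}\Pi^{zz})^2+|\Pi^{zz}|^2\big\}+O(N)=\tfrac c3\rho^2+O(N),\\ A_m:\Pi&=\tfrac{2c}3\,C_m:\Pi+O(\chi)=\tfrac{2c}3\operatorname{tr}C_m+O(N+\chi).\end{aligned}$$

The second line uses that the $yy$ and $yz$ blocks of $S_m$ have mean square norm $O(N)$. The drift is therefore

$$\tfrac{2c}3\big\{\rho(2N-\rho)-\operatorname{tr}C_m\big\}+O(N+\chi).$$

For $\log\det(I+C_m)$ the expectation is bounded, so the average drift is zero. Since $\rho(2N-\rho)\le r(2N-r)$, this bounds $\operatorname{tr}\overline C_m$ from above.

For $\log\det{}'C_m$ the expectation is finite initially and bounded above, so the average drift is at most zero. Since now $\rho=r$, this gives the matching lower bound. Thus

$$\operatorname{tr}\overline C_m=r(2N-r)+O(N),$$

and (9) proves part (b).

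For bounded $r$, this estimate leaves the sign of $G$ open. We settle it with an analog of the Jarzynski equality [15]. Part (c) follows from (b) when $r>N/2$, so let $r=Z-1\le N/2$.

For a tuple $\Theta$ of symmetric matrices, let $X_\Theta$ be the vector field $D_m\mapsto\Theta_mD_m$. Its adjoint with respect to the standard Gaussian measure $\mathcal N$ is $X_\Theta^*=-X_\Theta+\Theta:(C-rI)$. Expand $S=\sum_aS^{(a)}f_a(\xi)$ in orthonormal functions, and put $X_a=X_{S^{(a)}}$. The generator of (2) is

$$\tfrac12\sum_aX_a^2+X_{b-R/2-A(C)/2}=-\tfrac12\sum_aX_a^*X_a+X_\Theta,\qquad\Theta=-\Omega-\tfrac{2r+1}4Y .$$

Let $q=X_\Theta^*1=\Theta:(C-rI)$. Multiply $X_a$ and $X_\Theta$ by a smooth cutoff of compact support. Use the truncated fields to define the generator on the right and the function $q=X_\Theta^*1$.

The function $u_t(D)=\mathbb E_D\exp(-\int_0^tq)$ is then smooth with bounded derivatives and solves the Feynman–Kac equation. Its integral against $\mathcal N$ is constant, since $\int X_a^*X_au\,d\mathcal N=0$ and $\int X_\Theta u\,d\mathcal N=\int qu\,d\mathcal N$. Removing the cutoff, Fatou's lemma gives

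$$\mathbb E_{\mathcal N}\exp\Big(-\int_0^tq\,dt'\Big)\le1 .$$

By the relative entropy inequality, $-\mathbb E\int_0^tq\,dt'$ is at most the relative entropy of our initial law with respect to $\mathcal N$. This entropy is finite, so $\overline q\ge0$.

Now $\frac14Y-\Omega=\Theta+\frac{r+1}2Y$. Equations (8) and (9) give $\operatorname{tr}\Theta_m=\frac c3N(N-r)+O(N)$ and $Y:\overline C\ge-O(N)$. Hence

$$G\ge\frac{r\sum_m\operatorname{tr}\Theta_m-O(rN)}{\operatorname{tr}F}\ge\tfrac13r(N-r)-O(r).$$

For $N\ge N_0(M)$ this is at least $rN/7\ge n_s/7$, which proves part (c).

For a single teacher node, all coefficients are explicit. Under the weight $g'(y)^2/c$, the variable $y$ is normal with variance $1/3$. Thus $S^{yy}=-g'(y)(y^3-y)$ and $S^{yz}=-g'(y)(y^2-\frac13)z^T$. We absorb $c$ into the unit of time and set $\Sigma=\operatorname{diag}(\frac13,1,\dots,1)$. Then

$$\langle S_{ij}S_{kl}\rangle=\tfrac16(\Sigma_{ii}+\Sigma_{jj})(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),$$

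$$A(C)=\tfrac13(\Sigma C+C\Sigma),\qquad\langle\operatorname{tr}\Pi S\Pi S\rangle=\tfrac13\big(\operatorname{tr}\Pi\,\operatorname{tr}\Sigma\Pi+\operatorname{tr}\Sigma\Pi^2\big).\tag{11}$$

The $yy$ and $zz$ values of the remaining matrices are

$$R=\big(\tfrac{2N}9,\tfrac N3+\tfrac29\big),\quad Y=\big(\tfrac29,\tfrac23\big),\quad\Omega=\big(\tfrac29,-\tfrac N3\big),\quad b=\big(\tfrac N9-\tfrac5{18},\tfrac N2-\tfrac1{18}\big).$$

Let $a=C^{yy}$, $s=\operatorname{tr}C^{zz}$, and $\omega=|C^{yz}|^2\le as$. The drifts of $a$ and $s$ are, respectively,

$$\big(\tfrac{2N}9-\tfrac13\big)a+\tfrac29s-\tfrac29(a^2+2\omega),\qquad\big(\tfrac{4N}3-\tfrac19\big)s+\tfrac29(N-1)a-\tfrac49\omega-\tfrac23|C^{zz}|^2 .$$

Averaging the first drift and using (7), we find

$$\overline{a^2}+2\overline\omega=(N-\tfrac32)\overline a+\overline s,\qquad G=\frac{(2N+1)\overline s-\overline a}{6N-4}.\tag{12}$$

For $N=1$ we have $s=\omega=0$, which forces $\overline a=0$ and $G=0$.

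For $N\ge2$, consider $\ell=a+3s$. Its quadratic variation grows at the rate

$$\tfrac89\big(a^2+16\omega+27|C^{zz}|^2\big)\le\tfrac89\ell\,(a+13s).$$

The nonlinear part of its drift is $-\frac29(a^2+8\omega+9|C^{zz}|^2)\ge-\frac29\ell(a+5s)$. The drift of $\log\ell$ is therefore at least

$$\frac{(8N-13)a+(36N-53)s}{9\ell}-\frac29(a+5s)\ \ge\ \frac{8N-13}9-\frac29(a+5s).$$

Small clouds thus have a positive growth rate. As $\mathbb E\log\ell$ is bounded above, we get $\overline a+5\overline s\ge4N-\frac{13}2$.

Suppose that $G\le0$. Then $5\overline s\le\overline a$, so $\overline a\ge2N-\frac{13}4>0$. But (12) and Jensen's inequality give $\overline a\le N-\frac{13}{10}$. These bounds are incompatible for $N\ge2$, so $G>0$.

Finally, we reduce the error in (b) to $O(r)$ for $M=1$. This suffices because $n_s\ge rN/2$. We may assume $r+2\le N/4$, as otherwise $N=O(r)$.

For $\Pi=C(I+C)^{-1}$, Eq. (11) bounds the drift (10) from above by $\rho(\frac{4N}3+\frac19)-\frac23\rho(\rho-1)-\frac23(s-r)$. Hence

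$$\overline s\le r(2N-r)+O(r).\tag{13}$$

For the lower bound, split the $N\times r$ matrix $D$ into its first row $D^y$ and the remaining rows $D^z$. Put $Q=(D^z)^TD^z$ and $u=D^yQ^{-1}(D^y)^T$. Then $\det D^TD=(1+u)\det Q$, and the projector onto the range of $D$ has $\Pi^{yy}=u/(1+u)$. By (10) and (11), the drift of $\log\det D^TD$ is

$$r\big(\tfrac{4N}3+\tfrac19\big)-\tfrac23r(r+1)-\tfrac23s-\tfrac29a-\tfrac19(8N-4r+2)\,\Pi^{yy}.\tag{14}$$

Itô's formula gives the drift of $\log\det Q$ as

$$r\big(\tfrac{4N}3-\tfrac19\big)-\tfrac23r(r+1)-\tfrac23s-\tfrac49a+\tfrac29(N-r-2)u,$$

where the last term comes from the noise $dW^{zy}D^y$.

The difference of the two logarithms is $\log(1+u)\ge0$, and its drift is at most $\frac29\{r+a-(N-r-2)u\}$. Stopping at large $u$ and applying Fatou's lemma shows that $u$ stays finite and that $(N-r-2)\overline u\le\overline a+r$.

The Cauchy–Schwarz inequality gives $a^2\le u\omega$, and a second application gives $\overline a^{\,2}\le\overline u\,\overline\omega$. With (12) and (13),

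$$\overline a^{\,2}\le\frac{(\overline a+r)(N\overline a+\overline s)}{2(N-r-2)}\le\tfrac23(\overline a+r)\big(\overline a+O(r)\big).$$

Thus $\overline a=O(r)$ and $\overline u=O(r/N)$. The average of (14) is at most zero, so $\overline s\ge r(2N-r)-O(r)$. Equation (12) now gives $G=\frac23n_s+O(r)$, which completes the proof of Theorem 1.

In conclusion, near perfect learning and at small learning rate, the $1/K$ law of the normalized soft committee machine is a step size effect. The benefit of the extra nodes appears one order later and is carried by the soft modes. Its origin is the negative sign of $\Omega^{zz}$: a group that spreads orthogonally to the teacher vectors picks up less label noise. For $M=1$ and $Z\ll N$, the relative reduction of the error is $\frac23\eta\sigma_\gamma^2(1-1/Z)$ to leading order. For every $M$, the leading term of the gain stops growing at $Z=N+1$, where the covariance of each group reaches full rank. Our results do not address the escape from the symmetric plateau or the opposite order of limits. For $M\ge2$, bounded $Z$, and large $N$, they determine the sign and order of the gain but not its coefficient.

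---

[1] A. Engel and C. Van den Broeck, *Statistical Mechanics of Learning* (Cambridge University Press, 2001).

[2] M. Biehl and H. Schwarze, J. Phys. A **28**, 643 (1995); D. Saad and S. A. Solla, Phys. Rev. Lett. **74**, 4337 (1995).

[3] S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala, and L. Zdeborová, arXiv:1906.08632.

[4] F. Richert, R. Worschech, and B. Rosenow, arXiv:2104.14546.

[5] F. Milanesio, A. Ingrosso, and M. Osella, arXiv:2609.29774.

[6] G. Blanc, N. Gupta, G. Valiant, and P. Valiant, in *Conference on Learning Theory* (2020).

[7] Z. Li, T. Wang, and S. Arora, arXiv:2110.06914; A. Shalova, A. Schlichting, and M. Peletier, arXiv:2404.12293.

[8] J. Zhang, C. Mao, and D. Mukherjee, arXiv:2607.16384.

[9] Y. Sato, D. Tsutsui, and A. Fujiwara, arXiv:2008.10498.

[10] F. Chen, D. Kunin, A. Yamamura, and S. Ganguli, arXiv:2306.04251.

[11] L. Ziyin, B. Li, T. Galanti, and M. Ueda, arXiv:2303.13093.

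[12] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes* (MIT Press, 1984).

[13] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986), Chap. 7, Theorem 4.1.

[14] C. M. Newman, Commun. Math. Phys. **103**, 121 (1986).

[15] C. Jarzynski, Phys. Rev. Lett. **78**, 2690 (1997).
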